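# The Dimension Cost of Stochastic Optimization with Noisy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex-corrected stochastic gradient descent (CCSGD) attains the rate $1/T$ from Gaussian-corrupted inputs when the objective is smooth and strongly convex and the score is entire of exponential type $a$. We determine how the input dimension $d$ must enter this rate. For noise $N(0,\sigma^2I_d)$, centered $s$-sub-Gaussian inputs, normalized variance constants, and fixed $a,s,\sigma$, we find the minimax risk at every sample size up to polynomial factors in $d$. A small fixed error requires $d^{O(1)}e^{\Psi\sqrt d}$ observations, where $\Psi$ is explicit and changes form at $\sigma^2=(e^2-1)s^2$. Single-draw CCSGD always has a larger worst-case exponent. Above the threshold, so does CCSGD with any number of draws, while a biased variant is optimal. The cost $e^{\Theta(\sqrt d)}$ persists for bounded band-limited scores, where the optimal constant in the $1/T$ rate is $e^{(a\sigma+o(1))\sqrt d}$.

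## 1 Introduction

Suppose we want to minimize

$$F(\theta)=\mathbb E\,\ell(\theta;Z),\qquad Z\in\mathbb R^d,$$

from independent copies of $W=Z+U$, with $U\sim N(0,\sigma^2I_d)$. The CCSGD method of [1] replaces the score $g=\nabla_\theta\ell$ by $\operatorname{Re}g(\theta;W+iV)$, where $V$ is an independent copy of $U$. This removes the bias and recovers the usual rates in $T$.

The variance bound behind those rates contains the constant

$$K_a=\mathbb Ee^{2a\|Z\|}\;\mathbb E\big[\|U+iV\|^2e^{2a\|U+iV\|}\big].$$

For $Z\sim N(0,s^2I_d)$, it equals $\exp\{(2a(s+\sqrt2\sigma)+o(1))\sqrt d\}$. With clean inputs, the same assumptions give a dimension-free rate. We ask how much of this factor comes from the analysis, how much from the algorithm, and how much from the problem. Under the normalization of Section 3, the answer has three parts.

1. *The problem.* Every estimator pays a factor $e^{\Theta(\sqrt d)}$, and we compute the exponent.
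2. *The algorithm.* On the exponential scale, using a single imaginary draw costs as much as doubling the noise variance. At high noise and fixed accuracy, discarding high Taylor degrees of the score gives a further exponential saving.
3. *Bounded scores.* The cost persists when the score is bounded and band-limited in the input. Band-limited functions can separate two input laws that become almost indistinguishable after noise is added.

## 2 Related work

**Table 1.** The closest earlier results.

| Work | Main result | Relation to this paper |
|---|---|---|
| CCSGD [1] | Convergence rates and limit laws | Upper bounds involving $K_a$; no lower bounds. |
| Stefanski [2]; Novick–Stefanski [3] | Unbiased correction of entire functions | We find its worst-case variance exponent. |
| Butucea–Comte [4]; Pensky [5] | Linear functionals in deconvolution | Rates in the sample size for scalar inputs. |
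| Koltchinskii–Zhilova [6]; Zhou–Li [7] | Smooth functionals of a high-dimensional normal mean | One unknown vector; here each observation has a new latent input. |
| Goldfeld et al. [8] | Entropy estimation under Gaussian smoothing needs $e^{\Omega(d)}$ samples | A nonlinear functional of the smoothed law. |
| Donoho–Liu [9]; Polyanskiy–Wu [10] | Two-point bounds are tight for linear functionals | We construct nearly extremal pairs. |
| Pumir–Singer–Boumal [11] | Orthogonal Procrustes problem at high noise | Notes the cost of recovering a reflection; compare Section 5. |

For a band-limited function whose Fourier transform has bounded total mass, the unbiased estimator in [7] is bounded independently of $d$. Our results show that a bound on the function itself is not enough.

Several of our tools are classical. The variance identity is the Segal–Bargmann isometry [12]. Unbiased estimation of a polynomial approximation follows Lepski, Nemirovski and Spokoiny [13]. Our random polynomial is the spherical spin-glass Hamiltonian [14], and its supremum bound is of Kahane–Salem–Zygmund type [15].

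**Our contributions**

1. *Matching bounds.* We determine the minimax risk for exponential-type scores up to polynomial factors, and the exponent of the optimal $1/T$ constant for band-limited scores.
2. *A construction.* Opposite level sets of a random polynomial of degree $\Theta(\sqrt d)$ carry sub-Gaussian laws that Gaussian noise nearly merges. This holds from exponentially small levels up to a constant fraction of the maximum.
3. *An extremal property.* These laws attain equality in an integral inequality that limits the hardness of band-limited instances across all noise levels.

## 3 Setting and truncated correction

Fix $a,s,\sigma>0$ and $0<\mu\le1\le L$, and put

$$w=\sqrt{s^2+\sigma^2},\qquad \tilde w=\sqrt{s^2+2\sigma^2}.$$

Constants $c,C$ and asymptotic notation may depend on these parameters. They do not depend on $d$, $T$, or the dimension of $\theta$. Throughout, $d$ is sufficiently large, and $d^{O(1)}$ denotes a factor between $d^{-C}$ and $d^C$.

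An instance is a loss $\ell$ together with a law $P$ for $Z$. Write $M(\theta)^2=1+\|\nabla F(\theta)\|^2$.

**Assumption 3.1 (Inputs and objective).** The law $P$ is centered and $s$-sub-Gaussian: $\mathbb Ee^{\xi\cdot Z}\le e^{s^2\|\xi\|^2/2}$ for all $\xi$. The objective is $\mu$-strongly convex and $L$-smooth, with minimizer $\|\theta^*\|\le1$.

**Assumption 3.2 (Score).** The score extends to an entire function of $q\in\mathbb C^d$, and

$$\|D_qg(\theta;q)\|_{\rm op}\le M(\theta)e^{a\|q\|},\qquad \mathbb Eg(\theta;Z)=\nabla F(\theta),\qquad \mathbb E\|g(\theta;Z)-\nabla F(\theta)\|^2\le M(\theta)^2.$$

These are the conditions of [1, Theorem 4.2], with the centering and constants normalized. Let $\mathcal E_d$ be the class of instances satisfying them. Let $\mathcal B_d$ be the subclass that also satisfies the following.

**Assumption 3.3 (Bounded band-limited score).** For all $x,y\in\mathbb R^d$, $\|g(\theta;x+iy)-g(\theta;0)\|\le M(\theta)e^{a\|y\|}$.

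For either class $\mathcal C$, define

$$\mathcal R(T;\mathcal C)=\sup_\ell\inf_{\hat\theta}\sup_{P:(\ell,P)\in\mathcal C}\mathbb E\|\hat\theta(W_1,\dots,W_T)-\theta^*\|^2,\qquad N(\varepsilon;\mathcal C)=\min\{T:\mathcal R(T;\mathcal C)\le\varepsilon\}.$$

The estimator knows $\ell$ and has unlimited computation. Our lower bounds use *location instances*

$$\ell(\theta;z)=\tfrac12(\theta-f(z))^2,\qquad \theta\in\mathbb R,\qquad \theta^*=\mathbb Ef(Z).$$

For these, $2(F(\theta)-F(\theta^*))=F'(\theta)^2=(\theta-\theta^*)^2$. The lower bounds therefore also apply to the objective-gap and stationarity criteria of [1].

The upper bounds use a random phase to keep only the Taylor degrees up to $K$. Put $\chi_K(\phi)=\sum_{k=1}^Ke^{-ik\phi}$.

**Algorithm 1** Truncated complex correction

**Require:** Degree $K$, number of draws $m$, initial point $\theta_1=0$

1. **for** $t=1,\dots,T$ **do**
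2. Observe $W_t$. Draw independent $V_j\sim N(0,\sigma^2I_d)$ and $\phi_j\sim\mathrm{Unif}[0,2\pi]$ for $j\le m$.
3. $G_t\leftarrow g(\theta_t;0)+\frac1m\sum_j\operatorname{Re}\big[\chi_K(\phi_j)\{g(\theta_t;e^{i\phi_j}(W_t+iV_j))-g(\theta_t;0)\}\big]$
4. $\theta_{t+1}\leftarrow$ the projection of $\theta_t-\frac{2}{\mu(t+1)}G_t$ onto the unit ball
5. **end for**; **return** $\theta_{T+1}$

For $K=\infty$, set $\phi_j=0$ and $\chi_K=1$. Then $G_t$ is the $m$-draw CCSGD gradient $G^{(m)}(\theta_t)$.

**Lemma 3.4 (Variance of exact correction).** Let $f$ be entire, of exponential growth, and real on $\mathbb R^d$. Let $\zeta\in\mathbb C^d$ be standard complex Gaussian, with $\mathbb E|\zeta_j|^2=1$. Then

$$\mathcal V_f(z;t):=\mathbb E\|f(z+\sqrt t\,\zeta)-f(z)\|^2=\sum_{\alpha\ne0}\frac{t^{|\alpha|}}{\alpha!}\|\partial^\alpha f(z)\|^2.$$

With $h(x)=\mathbb E_Vf(x+iV)$,

$$\mathbb E\|h(z+U)-f(z)\|^2=\mathcal V_f(z;\sigma^2),\qquad \mathbb E\|\operatorname{Re}f(z+U+iV)-f(z)\|^2=\tfrac12\mathcal V_f(z;2\sigma^2).$$

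## 4 Main results

Proofs are in Appendix A. Set

$$A_k=\frac{(as\sqrt d)^k}{k!},\qquad B_k=\frac{(aw\sqrt d)^k}{k!},\qquad \Phi_d(T)=\max_{k\ge0}\min\{A_k^2,\;B_k^2/T\}.$$

Up to polynomial factors, $A_k$ bounds the degree-$k$ part of the score on clean inputs, and $B_k$ bounds the standard deviation of its correction.

**Theorem 4.1 (Minimax risk).** For every $T\ge1$,

$$c\min\{1,d^{-C}\Phi_d(T)\}\le\mathcal R(T;\mathcal E_d)\le\min\{1,d^C\Phi_d(T)\}.$$

Algorithm 1 or the zero estimator attains the upper bound. For each fixed $0<\varepsilon<c$,

$$N(\varepsilon;\mathcal E_d)=d^{O(1)}e^{\Psi\sqrt d},\qquad 
\Psi=\begin{cases}2a\sqrt{s^2+\sigma^2},&\sigma^2\le(e^2-1)s^2,\\ e\,a\,s\log(1+\sigma^2/s^2),&\sigma^2\ge(e^2-1)s^2.\end{cases}$$

The exponent $\Psi$ stays positive as $\sigma\to0$, because Assumption 3.2 permits large input derivatives. Assumption 3.3 excludes them, but the order $\sqrt d$ remains.

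**Theorem 4.2 (Bounded band-limited scores).** Both $\sup_TT\mathcal R(T;\mathcal B_d)$ and $\liminf_{T\to\infty}T\mathcal R(T;\mathcal B_d)$ equal $e^{(a\sigma+o(1))\sqrt d}$. For each sufficiently small fixed $\varepsilon>0$,

$$e^{(\psi-o(1))\sqrt d}\le N(\varepsilon;\mathcal B_d)\le e^{(a\sigma+o(1))\sqrt d},\qquad \psi=a\max_{0<r\le s}r\log(1+\sigma^2/r^2).$$

If $s\ge\sigma/2$, then $\psi\ge\frac12a\sigma\log5>0.8\,a\sigma$.

Let $S(m;\mathcal C)$ be the supremum of $\mathbb E\|G^{(m)}(\theta^*)\|^2$ over $\mathcal C$. It is the worst-case trace of the covariance $S_*$ in the limit laws of [1].

**Theorem 4.3 (The cost of CCSGD).** Uniformly in $m\ge1$,

$$S(m;\mathcal E_d)=d^{O(1)}\Big(e^{2aw\sqrt d}+\frac{e^{2a\tilde w\sqrt d}}m\Big),\qquad S(m;\mathcal B_d)=e^{o(\sqrt d)}\Big(e^{a\sigma\sqrt d}+\frac{e^{\sqrt2a\sigma\sqrt d}}m\Big).$$

Each class contains a location instance whose variance $S$ has the stated order and on which unprojected $m$-draw CCSGD, started at zero, has mean squared error at least $S/(S+T)$. This holds for all deterministic step sizes and all deterministic weighted averages of the iterates.

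Since $\Psi<2aw$ when $\sigma^2>(e^2-1)s^2$, no number of draws makes CCSGD optimal on $\mathcal E_d$ at fixed accuracy in that range.

For the last result, let $p,p'$ be the densities of $P,P'$ after adding $N(0,\sigma^2I_d)$ noise, and put

$$\Delta_\sigma(P,P')=\int\frac{(p-p')^2}{p+p'}.$$

Distinguishing the two laws takes order $1/\Delta_\sigma$ noisy observations.

**Theorem 4.4 (Hardness across noise levels).** Let $f_d$ be entire with $|f_d(x+iy)|\le e^{a\|y\|}$. Let $P_d,P_d'$ be any laws with $\liminf_d|\int f_d\,d(P_d-P_d')|>0$, and define

$$\Lambda(\sigma)=\liminf_{d\to\infty}d^{-1/2}\log\big(1/\Delta_\sigma(P_d,P_d')\big).$$

Then

$$\int_0^\infty\frac{\Lambda(\sigma)}{\sigma^2}\,d\sigma\le\pi a.$$

For every $r>0$, equality is attained by $r$-sub-Gaussian laws with $\Lambda(\sigma)=ar\log(1+\sigma^2/r^2)$ for all $\sigma>0$.

The extremal laws are those used in Theorem 4.2. No band-limited instance is at least as hard as one of them at every noise level and exponentially harder at some level.

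## 5 Explicit examples

**Table 2.** Coefficients of $\sqrt d$ in the exponent.

| Quantity | $\mathcal E_d$ | $\mathcal B_d$ |
|---|---|---|
| Constant $K_a$ of [1] | $2a(s+\sqrt2\sigma)$ | $2a(s+\sqrt2\sigma)$ |
| Variance of single-draw CCSGD | $2a\sqrt{s^2+2\sigma^2}$ | $\sqrt2a\sigma$ |
| Optimal constant in the $1/T$ rate | $2a\sqrt{s^2+\sigma^2}$ | $a\sigma$ |
| Optimal sample size at fixed accuracy | $\Psi$ | in $[\psi,a\sigma]$ |

For $a=s=1$ and $\sigma=10$, the entries for $\mathcal E_d$ are approximately $30.3$, $28.4$, $20.1$ and $12.5$.

**Rotation or reflection.** The general lower bounds use random polynomials with many coefficients. For suitable fixed parameters, an easily computed score is already hard. Let $d=n^2$, view inputs as $n\times n$ matrices, and set

$$f(X)=\det(X)\left(\frac{\sqrt n\,\sin(\pi\|X\|_F/n)}{\|X\|_F}\right)^n.$$

Let $P_\pm$ be the law of $\frac{\sqrt n}2O$, where $O$ is uniform among orthogonal matrices of determinant $\pm1$.

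**Proposition 5.1.** For $n\ge3$, the function $f$ has an entire extension with $|f(X+iY)|\le e^{\pi\|Y\|_F}$. The laws $P_\pm$ are sub-Gaussian with an absolute constant, and $f=\pm1$ almost surely under $P_\pm$. At noise level $\sigma=1$,

$$\Delta_1(P_+,P_-)\le2(7/8)^{\sqrt d}.$$

One clean observation determines $\theta^*$ exactly. Finding even its sign from noisy observations requires at least $c(8/7)^{\sqrt d}$ of them.

## 6 Further work

**Fixed accuracy for bounded scores.** We have not closed the gap between $\psi$ and $a\sigma$ in Theorem 4.2. Theorem 4.4 shows that our construction is extremal in an integrated sense, which does not settle a single noise level.

**Score evaluations and other covariances.** Our bounds count observations. Algorithm 1 uses $e^{O(\sqrt d)}$ score evaluations per observation, and we do not determine the optimal total number. The sharp exponents are proved only for isotropic noise.

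## A Proofs of the main results

### A.1 Proof of Lemma 3.4 and a moment bound

The monomials $\zeta^\alpha$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=\alpha!$. This gives the series for $\mathcal V_f$. The Taylor expansion converges in $L^2$ because $f$ has exponential growth.

Conditioning on $U$ maps $(U+iV)^\alpha$ to the Hermite polynomial $\sigma^{|\alpha|}\mathrm{He}_\alpha(U/\sigma)$. These are orthogonal with squared norms $\sigma^{2|\alpha|}\alpha!$, which proves the identity for $h$.

Finally, $U+iV$ has the law of $\sqrt2\sigma\zeta$. Each coordinate $\varphi$ of $f(z+U+iV)-f(z)$ satisfies $\mathbb E\varphi^2=0$, by the mean-value property. Hence $\mathbb E(\operatorname{Re}\varphi)^2=\frac12\mathbb E|\varphi|^2$. $\square$

For $t\ge0$, put $Q=Z+\sqrt t\,\zeta$ and $R_t=\sqrt{(s^2+t)d}$. If $j,b\ge0$ and $j+bR_t\le d/2$, then

$$\mathbb E\big[\|Q\|^je^{b\|Q\|}\big]\le R_t^je^{bR_t}\exp\{(j+bR_t)^2/(2d)\}.\tag{A.1}$$

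To see this, note that a centered $\tau$-sub-Gaussian vector $X\in\mathbb R^d$ satisfies $\mathbb Ee^{u\|X\|^2/2}\le(1-u\tau^2)^{-d/2}$. Apply this to the independent real and imaginary parts of $Q$, and use $-\log(1-x)\le x+x^2$ on $[0,1/2]$. With $Y=\|Q\|^2/R_t^2$, we get $\mathbb Ee^{\lambda(Y-1)}\le e^{2\lambda^2/d}$ for $0\le\lambda\le d/4$. Now use $\sqrt Y\le1+(Y-1)/2\le e^{(Y-1)/2}$.

### A.2 The upper bound in Theorem 4.1

On the unit ball, $\|\nabla F\|\le2L$ and $M\le1+2L$. Suppose $G_t$ has conditional bias at most $b$ and conditional variance at most $v_*$. With $u_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $\eta_t=2/(\mu(t+1))$, strong convexity gives

$$u_{t+1}\le(1-\mu\eta_t)u_t+\eta_tb^2/\mu+C\eta_t^2(1+b^2+v_*).$$

Multiplying by $t(t+1)$ and summing yields

$$u_{T+1}\le C\{b^2+(1+v_*)/T\}.\tag{A.2}$$

Fix $\theta$ and expand $f=g(\theta;\cdot)-g(\theta;0)=\sum_{k\ge1}f_k$ into homogeneous polynomials. We have $\|f(q)\|\le C\|q\|e^{a\|q\|}$. Take $m=\lceil e^{2a\tilde w\sqrt d}\rceil$. By (A.1) with $t=2\sigma^2$, simulation then contributes at most $d^C$ to the variance, for $K=O(\sqrt d)$ or $K=\infty$.

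For $K=\infty$, Lemma 3.4 and (A.1) give $b=0$ and $v_*\le d^Ce^{2aw\sqrt d}$.

Now let $k_0=\lceil as\sqrt d\rceil$, $k_1=\lfloor aw\sqrt d\rfloor$ and $k_0\le K\le k_1$. For unit $q$ and $k\ge2$, apply Cauchy's estimate to the derivative of $\lambda\mapsto f(\lambda q)$ on $|\lambda|=(k-1)/a$. By Stirling's formula and homogeneity,

$$\|f_k(q)\|\le C\sqrt k\,(a\|q\|)^k/k!,$$

which also holds for $k=1$. Averaging over the phase replaces $f$ by $\sum_{k\le K}f_k$. By Lemma 3.4, (A.1), and monotonicity of $B_k$ for $k\le k_1$,

$$v_*\le d^C+\mathbb E\Big\|\sum_{k\le K}f_k(Z+\sigma\zeta)\Big\|^2\le d^CB_K^2.$$

For $\lambda\ge1$ we have $\sum_{k>K}\sqrt k\,x^k/k!\le x\lambda^{-K}e^{\lambda x}$. Take $x=a\|Z\|$ and $\lambda=K/(as\sqrt d)$. Then (A.1) gives

$$b\le C\sqrt d\,(eas\sqrt d/K)^K\le d^CA_K.$$

The risk is therefore at most $d^C(A_K^2+B_K^2/T)$. Choose the least $K\in[k_0,k_1]$ with $A_K^2\le B_K^2/T$. There are three cases.

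- If $K>k_0$, then $\Phi_d(T)\ge B_{K-1}^2/T\ge cB_K^2/T$, which suffices.
- If $K=k_0$, then $\Phi_d(T)\ge A_{k_0}^2\ge1$, and the zero estimator suffices.
- If no such $K$ exists, then $\Phi_d(T)\ge B_{k_1}^2/T\ge d^{-C}e^{2aw\sqrt d}/T$, and $K=\infty$ suffices. $\square$

### A.3 Variance for band-limited scores

**Lemma A.1.** If $f$ is entire, real on $\mathbb R^d$, and $\|f(x+iy)\|\le e^{a\|y\|}$, then for fixed $t>0$,

$$\sup_z\mathcal V_f(z;t)\le e^{(a\sqrt t+o(1))\sqrt d},$$

uniformly in $f$.

*Proof.* The hypothesis is translation invariant, so take $z=0$. Let $\nu_0$ be the uniform law on the unit sphere. Decompose the degree-$n$ Taylor component, $n\ge1$, as

$$f_n(x)=\sum_{j\le n/2}(x\cdot x)^jY_j(x),$$

where $Y_j$ is harmonic and homogeneous of degree $k=n-2j$.

In $L^2(\zeta)$, multiplication by $x\cdot x$ is adjoint to the Laplacian. The Laplacian maps $(x\cdot x)^jY_j$ to $4j(j+k+d/2-1)(x\cdot x)^{j-1}Y_j$. Also $\mathbb E\|Y_j(\zeta)\|^2=2^k(d/2)_k\|Y_j\|^2_{L^2(\nu_0)}$, where $(\cdot)_k$ is the rising factorial. The summands are thus orthogonal, and

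$$\mathbb E\|f_n(\zeta)\|^2=\sum_j2^nj!\,(d/2)_{n-j}\|Y_j\|_{L^2(\nu_0)}^2\le(d+2n)^n\sum_j\beta^{2j}\|Y_j\|_{L^2(\nu_0)}^2,\tag{A.3}$$

with $\beta^2=n/(d+2n)$.

Fix $j$ with $Y_j\ne0$ and put

$$u(\lambda)=\int f(\lambda x)\cdot Y_j(x)\,\nu_0(dx)\Big/\|Y_j\|_{L^2(\nu_0)}.$$

Then $|u(\lambda)|\le e^{a|\operatorname{Im}\lambda|}$. Its Taylor coefficients vanish below degree $k$, and its $n$th coefficient is $\|Y_j\|_{L^2(\nu_0)}$. The function $(u(\lambda)-u(0))/\lambda$ has $L^2(\mathbb R)$ norm at most $C$. By the Paley–Wiener theorem, it equals $\int_{-1}^1e^{ia\lambda y}\varphi(y)\,dy$ with $\|\varphi\|_1\le C$. Moreover, $\varphi$ annihilates polynomials of degree at most $k-2$.

In the Chebyshev expansion $y^{n-1}=2^{1-n}\sum_i\binom{n-1}iT_{|n-1-2i|}(y)$, only terms with $i\le j$ or $i\ge n-1-j$ can survive integration against $\varphi$. Hence

$$\|Y_j\|_{L^2(\nu_0)}\le Cn\frac{(a/2)^n}{n!}\sum_{i\le j}\binom ni\le Cn\frac{(a/2)^n}{n!}\beta^{-j}(1+\beta)^n.$$

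Substitute this into (A.3). Since $(1+\beta)\sqrt{d+2n}\le\sqrt d+3\sqrt n$,

$$\mathcal V_f(0;t)^{1/2}\le C\sum_{n\ge1}\frac{n^{3/2}}{n!}\Big[\frac{a\sqrt t}2\big(\sqrt d+3\sqrt n\big)\Big]^n.$$

Fix $\eta>0$. The terms with $3\sqrt n\le\eta\sqrt d$ sum to at most $d^Ce^{(1+\eta)a\sqrt{td}/2}$. The others sum to at most $\sum_nn^{3/2}(C_\eta\sqrt n)^n/n!$, which is finite and independent of $d$. Let $\eta\to0$. $\square$

By (A.2), Algorithm 1 with $K=\infty$ and $m$ as in Section A.2 gives both upper bounds in Theorem 4.2.

### A.4 Hidden level sets

Fix $C_*\ge1$. Let $k$ be even, let $r$ and $k/\sqrt d$ lie in $[1/C_*,C_*]$, and let

$$e^{-C_*\sqrt d}\le v\le\tfrac12\sqrt{d\log k},\qquad R=r\sqrt d,\qquad \rho=\frac{r^2}{r^2+\sigma^2}.$$

Constants in this subsection may depend on $C_*$. With independent standard normal coefficients, define

$$H(q)=\sum_{i_1,\dots,i_k}\gamma_{i_1\dots i_k}q_{i_1}\cdots q_{i_k}.$$

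For real $x,x'$, we have $\mathbb EH(x)H(x')=(x\cdot x')^k$. Put $I=[v/2,v]$ and $p_v=\mathbb P(N(0,1)\in I)$. On the unit sphere, define

$$D_\pm(x)=\mathbf 1\{\pm H(x)\in I\}/p_v.$$

Let $P_\pm$ be the image of $\frac18D_\pm\nu_0$ under $x\mapsto Rx$, with the remaining mass placed at $0$. The construction does not involve $\sigma$.

**Lemma A.2.** With probability at least $1-d^{-2}$, the following hold.

(a) On $\mathbb C^d$, $|H(q)|\le\Gamma\|q\|^k$ and $\|DH(q)\|\le ek\Gamma\|q\|^{k-1}$, where $\Gamma=C_0\sqrt{d\log k}$ and $C_0$ is absolute.

(b) Each $P_\pm$ is a centered $r$-sub-Gaussian probability law, with mass at least $1/16$ away from $0$.

(c) $\Delta_\sigma(P_+,P_-)\le d^3v^2\rho^k$.

*Proof.* **Supremum.** Cauchy's estimate on discs of radius $\|q\|/k$ shows that any bound $|H(q)|\le\Gamma'\|q\|^k$ implies $\|DH(q)\|\le ek\Gamma'\|q\|^{k-1}$. The supremum of $|H|$ on the complex unit ball is therefore at most twice its maximum on a $1/(2ek)$-net. There is such a net with at most $(1+4ek)^{2d}$ points. At each point, the real and imaginary parts of $H$ are centered Gaussians of variance at most one. A union bound proves (a) with probability at least $1-e^{-d}$.

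**Replicas.** Let $\nu_\xi(dx)\propto e^{\xi\cdot x}\nu_0(dx)$ be the tilted probability law, and set $\mathcal L_\pm(\xi)=\int D_\pm\,d\nu_\xi$. Then $\mathbb E_H\mathcal L_\pm(\xi)=1$.

Fix a large constant $C_1\ge2$ and suppose $\|\xi\|\le C_1d$. Draw $x_1,\dots,x_n$ independently from $\nu_\xi$, with $n\le d^2$. Call $i$ a *repeat* if $|x_i\cdot x_j|>1-k^{-1/2}$ for some $j<i$, and let $\kappa$ be the number of repeats.

We have $\nu_\xi\le e^{2C_1d}\nu_0$ and $\nu_0(|x\cdot x'|>y)\le(1-y^2)^{(d-1)/2}$. Given the earlier points, each index is therefore a repeat with probability at most $C^dk^{-d/4}$. Also $1/p_v\le Ce^{v^2/2}/v\le C^dk^{d/8}$. Summing over nonempty sets of repeats gives

$$\mathbb E[p_v^{-\kappa};\,\kappa\ge1]\le(1+C^dk^{-d/8})^n-1\le e^{-d}.\tag{A.4}$$

Among indices that are not repeats, the correlations $\tau_{ij}=(x_i\cdot x_j)^k$ lie in $[0,e^{-\sqrt k}]$. Let $E$ be their matrix, with zero diagonal. Relative to independent standard normals, the corresponding values of $H$ have density

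$$\Theta_E(h)=\det(\mathrm{Id}+E)^{-1/2}\exp\{\tfrac12h^\top(\mathrm{Id}-(\mathrm{Id}+E)^{-1})h\}.$$

Since $e^{-\sqrt k}$ is smaller than every inverse power of $d$, we have $\Theta_E(h)\le1+d^{-3}$ when all $|h_i|\le v$. Bounding each repeated factor by $1/p_v$, we obtain for every index set $S$

$$\mathbb E_H\prod_{i\in S}D_\pm(x_i)\le(1+d^{-3})p_v^{-\kappa}.\tag{A.5}$$

Together with (A.4), this gives

$$\mathbb E_H\mathcal L_\pm(\xi)^n\le1+2d^{-3}\qquad(n\le d^2).\tag{A.6}$$

**Sub-Gaussian tails.** By (A.6) with $n=d^2$, $\mathbb P(\mathcal L_\pm(\xi)>3/2)\le2(2/3)^{d^2}$. Also $\mathcal L_\pm(\xi)\le e^{2\|\xi-\xi'\|}\mathcal L_\pm(\xi')$. A union bound over a $1/8$-net with $e^{O(d\log d)}$ points gives

$$\sup_{\|\xi\|\le2d}\mathcal L_\pm(\xi)\le2$$

with probability at least $1-e^{-d}$. By (A.6) with $n=2$ and Chebyshev's inequality, $\mathcal L_\pm(0)\ge1/2$ with probability $1-O(d^{-3})$. Assume both events. The mass of $P_\pm$ away from $0$ is then in $[1/16,1/4]$.

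Because $k$ is even, $P_\pm$ is symmetric. With $y=\|\xi\|^2/(2d)$, it remains to show that

$$\mathcal M(\xi):=\int(\cosh(\xi\cdot x)-1)D_\pm\,d\nu_0\le8(e^y-1).$$

- If $\sqrt d\le\|\xi\|\le2d$, then $\mathcal M(\xi)\le2\int e^{\xi\cdot x}d\nu_0\le2e^y\le8(e^y-1)$.
- If $\|\xi\|<\sqrt d$, rescale $\xi$ to length $\sqrt d$ and use $\cosh(\lambda u)-1\le\lambda^2(\cosh u-1)$ for $0\le\lambda\le1$. This gives $\mathcal M(\xi)\le4\sqrt e\,y\le8y$.
- If $\|\xi\|>2d$, then $\mathcal M(\xi)\le2(e^{\|\xi\|}-1)\le2(e^y-1)$.

This proves (b).

**Posterior overlap.** Let $X\sim\nu_0$ and $W=RX+U$. The law of $X$ given $W$ is $\nu_\xi$ with $\xi=RW/\sigma^2$. From now on $\xi$ has this distribution. For $C_1$ large, $\mathbb P(\|\xi\|>C_1d)\le e^{-cd}$.

Write $Y\approx y_0$ if $\mathbb P(|Y-y_0|>y)\le Ce^{-cdy^2}$ for all $y>0$. Gaussian concentration gives $\|\xi\|/(d-3)\approx r\sqrt{r^2+\sigma^2}/\sigma^2$.

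Given $\xi$, the coordinate $b=x\cdot\xi/\|\xi\|$ has density proportional to $e^{\|\xi\|b}(1-b^2)^{(d-3)/2}$. This density is $(d-3)$-strongly log-concave, so it concentrates at its mode $b_0$, which solves $b_0/(1-b_0^2)=\|\xi\|/(d-3)$. The solution is 1-Lipschitz in the right side, and $\sqrt\rho/(1-\rho)=r\sqrt{r^2+\sigma^2}/\sigma^2$. Hence $b\approx\sqrt\rho$.

The components of two replicas orthogonal to $\xi$ have independent uniform directions. It follows that $\omega=x_1\cdot x_2\approx\rho$. For $j=O(\sqrt d)$,

$$\mathbb E|\omega|^j\le\rho^j\,\mathbb Ee^{j|\omega-\rho|/\rho}\le C\rho^j.\tag{A.7}$$

**Reduction of (c).** Put

$$\Delta'=\mathbb E_\xi\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_++\mathcal L_-}.$$

The noisy version of $P_\pm$ is the sum of $(1-\mathcal L_\pm(0)/8)N(0,\sigma^2I_d)$ and the measure with density $\mathcal L_\pm(\xi)/8$ relative to the law of $W$. Since $\mathbb E_\xi\mathcal L_\pm(\xi)=\mathcal L_\pm(0)\le2$, Cauchy–Schwarz gives $(\mathcal L_+(0)-\mathcal L_-(0))^2\le4\Delta'$. Subadditivity of $(x,y)\mapsto(x-y)^2/(x+y)$ then yields $\Delta_\sigma(P_+,P_-)\le\Delta'$.

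We now bound the unconditional mean $\mathbb E_H\Delta'$. The integrand is at most $\mathcal L_++\mathcal L_-$, so the event $\|\xi\|>C_1d$ contributes at most $2e^{-cd}$. On its complement, to which the next two estimates are restricted, use

$$\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_++\mathcal L_-}\le(\mathcal L_+-\mathcal L_-)^2+\mathbf 1\{\mathcal L_+<\tfrac12\}+\mathbf 1\{\mathcal L_-<\tfrac12\}.$$

**The square.** Expand it with two replicas. If $\kappa=0$, put $\tau=\omega^k$, and let $h,h'$ be independent standard normals conditioned to lie in $I$. Then

$$\mathbb E_H\prod_{i=1}^2(D_+-D_-)(x_i)=2\mathbb E[\Theta_\tau(h,h')-\Theta_\tau(h,-h')]\le Cv^2\tau,$$

because the ratio of the second density to the first is $e^{-2\tau hh'/(1-\tau^2)}$. If $\kappa=1$, the left side is at most $2/p_v$. By (A.4) and (A.7), the square contributes at most $Cv^2\rho^k+2e^{-d}$.

**The indicators.** For a fixed integer $l$, we have $\mathbf 1\{\mathcal L_+<1/2\}\le4^l(\mathcal L_+-1)^{2l}$. Expand with $2l$ replicas. By (A.4) and (A.5), configurations with a repeat contribute at most $C_le^{-d}$.

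For the other configurations, regard

$$\Xi(E)=\mathbb E_H\prod_{i=1}^{2l}(D_+(x_i)-1)$$

as a function of the correlations. It vanishes identically when some index is uncorrelated with all the others. A monomial of degree less than $l$ in the $\tau_{ij}$ omits some index, so its Taylor coefficient at $E=0$ is zero.

Expanding the product writes $\Xi$ as a signed sum of $4^l$ averages of densities $\Theta$ over points with coordinates in $I$. On the segment from $0$ to $E$, its derivatives of order $l$ are therefore at most $C_l(1+v)^{2l}$. Thus $|\Xi(E)|\le d^{C_l}\max_{i\ne j}\tau_{ij}^l$. By (A.7), the contribution is at most $d^{C_l}\rho^{kl}$, which is at most $v^2\rho^k$ for a sufficiently large fixed $l$. The same bound holds for $\mathcal L_-$.

Altogether $\mathbb E_H\Delta'\le Cv^2\rho^k$. Markov's inequality gives $\Delta'\le d^3v^2\rho^k$ except with probability $O(d^{-3})$, which completes the proof. $\square$

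### A.5 The lower bound in Theorem 4.1

**Two-point bound.** Suppose $f$ is entire and real on $\mathbb R^d$, with $\|Df(q)\|\le e^{a\|q\|}$. Suppose $|f|\le1$ on the supports of two centered $s$-sub-Gaussian laws $P_\pm$. Every mixture of $P_\pm$ then gives a location instance in $\mathcal E_d$.

Put $\delta=\int f\,d(P_+-P_-)$ and $\Delta=\Delta_\sigma(P_+,P_-)$. For $0\le\lambda\le1$, the mixtures $\frac12\{(1\pm\lambda)P_++(1\mp\lambda)P_-\}$ have minimizers differing by $\lambda\delta$, and their divergence is $\lambda^2\Delta$. This divergence dominates the squared Hellinger distance, so the laws of $T$ observations are within total variation $\lambda\sqrt{T\Delta}$. Taking $\lambda=\min\{1,1/(2\sqrt{T\Delta})\}$ in Le Cam's inequality gives

$$\mathcal R(T)\ge\frac{\delta^2}{64}\min\Big\{1,\frac1{T\Delta}\Big\}.\tag{A.8}$$

**The instance.** Both $A_k$ and $B_k$ increase before $k_0$ and decrease after $k_1$. In between, consecutive ratios are bounded above and below. So $\Phi_d(T)$ is attained, up to a constant factor, at an even $k\in[k_0,k_1]$.

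Apply Lemma A.2 with this $k$ and

$$r=s,\qquad b=\frac{A_k}{ea\Gamma},\qquad v=\min\{1,1/b\}.$$

This $v$ is admissible because $A_k\le e^{as\sqrt d}$. Put $f(q)=bH(q/R)$. Part (a) gives

$$\|Df(q)\|\le\frac{(a\|q\|)^{k-1}}{(k-1)!}\le e^{a\|q\|}.$$

On the supports, $|f|\le bv\le1$. Parts (b) and (c) give $\delta\ge bv/16$ and $\Delta\le d^3v^2(s/w)^{2k}$. By (A.8),

$$\mathcal R(T;\mathcal E_d)\ge c\min\Big\{1,\;b^2,\;\frac{b^2(w/s)^{2k}}{d^3T}\Big\}\ge c\min\{1,d^{-C}\Phi_d(T)\}.$$

**Sample complexity.** Let $k_*=\lfloor eas\sqrt d\rfloor$. Stirling's formula gives $A_{k_*}=d^{O(1)}$, and $A_{k+1}/A_k\to1/e$ for $k=k_*+O(\log d)$. Put $k_\pm=k_*\pm\lceil C'\log d\rceil$. For $C'$ large, $A_{k_-}^2\ge d^C$ and $A_{k_+}^2\le d^{-C-1}$, where $C$ is the constant in the risk bounds.

Using the index $k=\min\{k_1,k_-\}$, the risk is at least $c$ whenever $T\le d^{-C}B_k^2$. In the other direction,

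$$\Phi_d(T)\le\max\Big\{A_{k_+}^2,\ \max_{k\le k_+}B_k^2/T\Big\}.$$

Shifting the index by $O(\log d)$ changes $B_k$ by a polynomial factor. Hence $N(\varepsilon;\mathcal E_d)=d^{O(1)}B^2_{\min\{k_1,k_*\}}$. This is $d^{O(1)}e^{2aw\sqrt d}$ if $w\le es$, and $d^{O(1)}(w/s)^{2eas\sqrt d}$ otherwise. $\square$

### A.6 The lower bounds in Theorem 4.2

We use the following facts about Bessel functions [16].

- The function $J_k(\lambda)/\lambda^k$ is even and entire, of exponential type one.
- The maximum of $|J_k|$ on $\mathbb R$ is at most one. It is attained at the first positive critical point $j_k'=k+O(k^{1/3})$.
- We have $J_k(x)=\frac{(x/2)^k}{k!}\prod_i(1-x^2/j_{k,i}^2)$, where $j_{k,i}>k$ and $\sum_ij_{k,i}^{-2}=1/(4k+4)$.

The last fact implies

$$J_k(x)\ge\frac{(x/2)^k}{k!}e^{-x^2/(2k)}\qquad(0\le x\le k/2).\tag{A.9}$$

Apply Lemma A.2 with $v=\frac12\sqrt{d\log k}$. Put $c_a=1/(1+ea)$ and

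$$f(q)=c_a\,\frac{H(q)}{\Gamma\,(q\cdot q)^{k/2}}\,\frac{J_k(a\sqrt{q\cdot q})}{J_k(j_k')}.$$

This function is entire, vanishes at zero, and is bounded by $c_a$ on $\mathbb R^d$. Since $|q\cdot q|\le\|q\|^2$, its restriction to each line $\lambda\mapsto x+\lambda y/\|y\|$ has exponential type at most $a$. The Phragmén–Lindelöf theorem [17, Chapter 6] gives $|f(x+iy)|\le c_ae^{a\|y\|}$. Cauchy's estimate with radius $1/a$ gives $\|Df(x+iy)\|\le e^{a\|y\|}$.

Whenever $R\le s\sqrt d$, the instances in (A.8) therefore lie in $\mathcal B_d$. If $0<aR\le j_k'$, they satisfy

$$\delta\ge c\,J_k(aR)/J_k(j_k'),\qquad\Delta\le d^5\rho^k.$$

**Fixed accuracy.** Fix $r\le s$. Let $k$ be the largest even integer with $j_k'\le ar\sqrt d$, and use the radius $R=j_k'/a=(r-o(1))\sqrt d$. Then $k=(ar+o(1))\sqrt d$, so

$$\delta\ge c,\qquad\Delta\le\exp\{-(ar\log(1+\sigma^2/r^2)-o(1))\sqrt d\}.\tag{A.10}$$

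Equation (A.8) gives the lower bound on $N(\varepsilon;\mathcal B_d)$. The choice $r=\sigma/2$ gives the numerical claim.

**The $1/T$ constant.** Take an even $k=a\sigma\sqrt d/2+O(1)$ and $R=r\sqrt d$, with fixed $r\le\min\{s,\sigma/5\}$. By (A.8), (A.9) and $\rho\le r^2/\sigma^2$,

$$\liminf_{T\to\infty}T\mathcal R(T;\mathcal B_d)\ge\frac{\delta^2}{64\Delta}\ge d^{-C}\frac{(a\sigma\sqrt d/2)^{2k}}{k!^2}e^{-a^2R^2/k}=e^{(a\sigma-2ar^2/\sigma+o(1))\sqrt d}.$$

Let $r\to0$. $\square$

### A.7 Proof of Theorem 4.3

Put $f=g(\theta^*;\cdot)$ and $\bar{\mathcal V}(t)=\mathbb E\mathcal V_f(Z;t)$. Let $v_0\le1$ be the clean variance. By Lemma 3.4,

$$\mathbb E\|G^{(m)}(\theta^*)\|^2=v_0+\Big(1-\frac1m\Big)\bar{\mathcal V}(\sigma^2)+\frac{\bar{\mathcal V}(2\sigma^2)}{2m}.$$

The series in Lemma 3.4 gives $\bar{\mathcal V}(2\sigma^2)\ge2\bar{\mathcal V}(\sigma^2)$. The right side is therefore at least $\max\{\bar{\mathcal V}(\sigma^2),\bar{\mathcal V}(2\sigma^2)/(2m)\}$.

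By (A.1), $\bar{\mathcal V}(t)\le d^Ce^{2a\sqrt{(s^2+t)d}}$ on $\mathcal E_d$. By Lemma A.1, $\bar{\mathcal V}(t)\le e^{(a\sqrt t+o(1))\sqrt d}$ on $\mathcal B_d$.

Conversely, consider location instances observed with noise variance $t$. The sample mean of the exact correction has risk at most $(1+\bar{\mathcal V}(t))/T$. Apply the lower bounds of Sections A.5 and A.6 with $\sigma^2$ replaced by $t$, and let $T\to\infty$. They show that location instances attain both upper bounds, up to the stated factors. Taking $t=\sigma^2$ and $t=2\sigma^2$ proves the formulas.

For the last claim, add a constant to the location function so that $\theta^*=1$. The instance stays in its class and keeps its variance $S$. The recursion becomes $\theta_{t+1}=(1-\eta_t)\theta_t+\eta_tX_t$, with independent $X_t$ of mean one and variance $S$. Every permitted output is $\sum_{t\le T}c_tX_t$ with deterministic $c_t$. Its mean squared error is

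$$\Big(1-\sum_tc_t\Big)^2+S\sum_tc_t^2\ge\frac S{S+T}.\qquad\square$$

### A.8 Proof of Theorem 4.4

Fix $\eta>0$, let $G\sim N(0,I_d)$, and define

$$u(\lambda)=\frac12\int\mathbb E\big[f_d(z+\lambda G)\mathbf 1\{\|G\|\le(1+\eta)\sqrt d\}\big]\,d(P_d-P_d')(z).$$

This function is even and entire, with $|u(\lambda)|\le e^{a_d|\operatorname{Im}\lambda|}$ for $a_d=(1+\eta)a\sqrt d$. Also $|u(0)|\ge c$. For real $\sigma>0$, Cauchy–Schwarz and Gaussian concentration give

$$|u(\sigma)|\le\Delta_\sigma(P_d,P_d')^{1/2}+e^{-\eta^2d/2}.$$

We use the Poisson inequality for bounded functions of exponential type [17, Chapter 6]:

$$\log|u(x+iy)|\le a_d|y|+\frac{|y|}\pi\int_{\mathbb R}\frac{\log|u(\sigma)|}{(\sigma-x)^2+y^2}\,d\sigma.$$

Average it over the circle of radius $b$ about zero. By subharmonicity, and since $\log|u|\le0$ on $\mathbb R$,

$$\log|u(0)|\le\frac{2b}\pi\Big[a_d+\frac2\pi\int_0^\infty\frac{\log|u(\sigma)|}{(\sigma+b)^2}\,d\sigma\Big].$$

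Divide by $\sqrt d$ and apply Fatou's lemma. This gives $\int_0^\infty\Lambda(\sigma)(\sigma+b)^{-2}d\sigma\le(1+\eta)\pi a$. Now let $b,\eta\to0$.

For equality, use the instances in (A.10), which do not depend on $\sigma$. By Lemma A.2 and Borel–Cantelli, almost surely (A.10) holds for each rational $\sigma$ and all large $d$. By data processing, $\Lambda$ is nondecreasing. Thus $\Lambda(\sigma)\ge ar\log(1+\sigma^2/r^2)$ for all $\sigma>0$. Since

$$\int_0^\infty ar\log(1+\sigma^2/r^2)\,\frac{d\sigma}{\sigma^2}=\pi a,$$

the two functions agree almost everywhere. Monotonicity of $\Lambda$ and continuity of the other function give equality everywhere. $\square$

### A.9 Proof of Proposition 5.1

The function $\sin(\pi\lambda/n)/\lambda$ is even and entire, so $f$ has an entire extension of exponential type at most $\pi$. For real $X$, the inequality $|\det X|\le(\|X\|_F^2/n)^{n/2}$ gives $|f(X)|\le1$. The complex bound follows as in Section A.6. Substitution gives $f(\frac{\sqrt n}2O)=\det O$. The laws are centered, and their sub-Gaussian property follows from concentration on $SO(n)$: a 1-Lipschitz function has variance proxy $O(1/n)$ [18, Chapter 5].

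With Haar measure on $O(n)$, put

$$\Omega_+(A)=\int e^{\operatorname{tr}A^\top O}dO,\qquad\Omega_-(A)=\int\det(O)\,e^{\operatorname{tr}A^\top O}dO.$$

These are Bessel functions of matrix argument [19]. We use two classical facts about the decomposition of polynomials in $A$ into $GL_n\times GL_n$ components $\mathcal P_\lambda$, indexed by partitions.

- The zonal expansion [20] gives $\Omega_+=\sum_\lambda\varphi_\lambda$, where $\varphi_\lambda\in\mathcal P_\lambda$ is nonnegative on real matrices.
- The Capelli identity [21] gives $\det(\partial)(\det(A)\varphi)=c_\lambda\varphi$ for $\varphi\in\mathcal P_\lambda$, where $c_\lambda=\prod_{i=1}^n(\lambda_i+n-i+1)\ge n!$.

A real singular matrix is fixed by right multiplication with a reflection, so $\Omega_-$ vanishes there. Each homogeneous part of $\Omega_-$ is therefore divisible by $\det A$. Since $\det(\partial)\Omega_-=\Omega_+$, we obtain $\Omega_-=\det(A)\sum_\lambda\varphi_\lambda/c_\lambda$. For real $A$, it follows that

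$$|\Omega_-(A)|\le\frac{|\det A|}{n!}\,\Omega_+(A).$$

Let $W=\frac{\sqrt n}2O+U$, with $O$ Haar on $O(n)$, and put $A=\frac{\sqrt n}2W$. Then $\mathbb E[\det O\mid W]=\Omega_-(A)/\Omega_+(A)$. Expanding $\det(O^\top W)$ into principal minors of the Gaussian matrix $O^\top U$, which are orthogonal in $L^2$, gives

$$\mathbb E(\det W)^2=\sum_{j=0}^n\binom nj(n/4)^j(n-j)!\le n!\,e^{n/4}.$$

Consequently,

$$\Delta_1(P_+,P_-)=2\,\mathbb E\big(\mathbb E[\det O\mid W]\big)^2\le\frac{2(n/4)^ne^{n/4}}{n!}\le2\Big(\frac{e^{5/4}}4\Big)^n\le2(7/8)^n.\qquad\square$$
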